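# Equivalence of Visibly Pushdown Automata with Different Taggings Is in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that infers its own call and return symbols may tag the alphabet differently from its teacher. Its equivalence queries then compare two visibly pushdown automata whose stacks move at different times, and the usual product construction does not apply. We show that equivalence of deterministic visibly pushdown automata is nevertheless decidable in polynomial time for two arbitrary taggings. The result allows unmatched calls and returns, and it extends to automata behind different finite-state tokenizers. In contrast, inclusion is undecidable in this setting, and we show that translating an automaton to another valid tagging can take doubly exponentially many states.

## 1 Introduction

Visibly pushdown automata (VPAs) [1] are attractive models of program inputs because they can be compared efficiently. A *tagging* divides the alphabet into call, plain, and return symbols. Two automata with the same tagging push and pop together, so one stack can simulate both.

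Recently, Jia and Tan [11] introduced V-Star, which learns the tagging along with the automaton. They observe that a language can have several valid taggings. For example, $\{(ag)^k(hb)^k \mid k\ge0\}$ is a visibly pushdown language (VPL) whether one tags the pair $(a,b)$ or the pair $(g,h)$. Their equivalence query therefore lets the hypothesis and the oracle use different taggings. Their theory assumes a teacher who answers this query, and their implementation approximates it by sampling.

This raises a question: *can a teacher who holds the oracle automaton answer the query efficiently?* The two stacks are no longer synchronized, and it is undecidable whether one of the languages contains the other. Equivalence is decidable, since both machines are deterministic pushdown automata (DPDAs). To our knowledge, its complexity has not been studied.

We answer the question positively. Our contributions are as follows:

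1. **Polynomial-Time Equivalence:** We decide equivalence of two deterministic VPAs with arbitrary taggings in polynomial time. If they differ, the algorithm outputs at most four compressed strings, at least one of which is a counterexample (Theorem 4.1).
2. **Token-Based Languages:** The same holds when each automaton has its own finite-state tokenizer. More generally, we decide in polynomial time whether a finite transducer preserves both membership and non-membership between two given deterministic VPAs (Theorem 5.1).
3. **Cost of Retagging:** We give languages that need $O(n)$ states under one valid tagging and at least $2^{2^n}$ under another (Theorem 6.1).

## 2 Related Work

For a shared tagging, polynomial-time equivalence of deterministic VPAs follows from the product construction of Alur and Madhusudan [1]. Kutrib, Malcher, and Wendlandt [13] study closure and decision properties of automata whose stack is driven through a finite transducer, a model close to the token-based one.

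For different taggings, the available procedures are those for broader classes of DPDAs. Oyamaguchi [16] proved decidability for real-time DPDAs, Sénizergues [18] proved it for all DPDAs, and Stirling [19] gave a primitive recursive bound. Polynomial time is known for simple DPDAs [10] and for deterministic one-counter automata [3]. The former have one state and the latter one stack symbol, whereas our automata are unrestricted in both respects.

Our proof builds on several earlier ideas. Access words come from Angluin [2]. Testing equations between representatives of one language against another language is the method of Sénizergues [17] for NTS grammars, and of Kanazawa and Kappé [12] for Clark-congruential grammars. The latter work is closest in motivation: it also asks whether a teacher can be implemented, and it proves decidability. Replacing a deep stack by a short equivalent one goes back to work on DPDA regularity [20]. Our notion of a *fitting* tagging adapts the nesting patterns and compatible taggings of [11].

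The main obstacle is that representatives can be exponentially long. They have short compressed descriptions, but Lohrey [14] showed that membership of a compressed string is PSPACE-complete for some fixed VPL. Our main step, Lemma 4.4, avoids this hardness. If the two languages are equal, a string that needs little stack in one automaton can be executed efficiently in the other, up to equivalence of configurations.

## 3 Background

### 3.1 Taggings and Visibly Pushdown Automata

A *tagging* is a map $t:\Sigma\to\{+1,0,-1\}$, whose values mark call, plain, and return symbols. We extend it additively to strings. A string $w$ is *$t$-rising* if $t$ is nonnegative on all its prefixes. It is *$t$-well-matched* if, in addition, $t(w)=0$. We write $\mathrm{span}_t(w)$ for the largest minus the smallest value of $t$ on the prefixes of $w$, including $\epsilon$ and $w$. Taking a substring does not increase the span.

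Unless stated otherwise, a VPA $(Q,q_0,\delta,F)$ is deterministic and complete. Without loss of generality, a call $a$ read in state $p$ pushes the pair $(p,a)$. A call or plain symbol $\kappa$ leads to state $\delta(p,\kappa)$. A return $b$ pops the top symbol $\gamma$ and leads to $\delta(p,b,\gamma)$. The top of the empty stack is $\bot$, and popping leaves that stack empty.

Acceptance is by final state. Requiring accepted strings to be well-matched, as in [11], is a special case that costs one extra bit of state and a sink.

A *configuration* is a pair $c=(q,\sigma)$, with the top of $\sigma$ on the left. Its *head* consists of $q$ and the top of $\sigma$. We write $c\cdot w$ for the configuration after reading $w$. We write $c\sim c'$ if $c$ and $c'$ accept the same strings; this implies $c\cdot w\sim c'\cdot w$. A rising string never inspects the stack on which it starts. For well-matched $v$, we may therefore write $p\cdot v$ for the state reached from $p$.

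### 3.2 Compressed Strings

A *straight-line program* (SLP) is a list of rules $X\to\epsilon$, $X\to\kappa$, or $X\to YZ$, with one rule per variable and with $Y,Z$ earlier than $X$. Each variable denotes one string. Suppose there are $g$ rules and $X\to YZ$. By descending through the rules, we can write any prefix or suffix of the string of $X$ as a concatenation of at most $g$ earlier variables.

### 3.3 Pushdown Reachability and Two-Tape Automata

**Fact 1** ([4, 6, 7]). Given a pushdown system and an initial configuration, an NFA for the reachable configurations can be computed in polynomial time.

Given a reachable configuration, we can also compute an SLP for a transition sequence that reaches it. These sequences have a context-free grammar of polynomial size, and the usual emptiness test yields the SLP.

A *deterministic two-tape automaton* has two one-way, end-marked input tapes, and its state determines which tape it reads next.

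**Fact 2** (Friedman and Greibach [8]; Harju and Karhumäki [9]). Equivalence of deterministic two-tape automata is decidable in polynomial time. Inequivalent automata differ on an input whose total length is at most their total number of states.

Such an input can be found in polynomial time. Restrict both automata to inputs within this length bound that have prescribed prefixes, and extend the prefixes one symbol at a time while inequivalence persists.

## 4 Equivalence for Character-Based VPLs

Section 4.1 states the result. Section 4.2 reduces equivalence to conditions on access words, and Section 4.3 introduces macros, on which such conditions can be tested. Section 4.4 computes the macros, and Section 4.5 completes the proof.

### 4.1 Problem Statement

The input consists of an alphabet $\Sigma$, a VPA $A=(P,p_0,\delta_A,F_A)$ with tagging $s$, and a VPA $B=(Q,q_0,\delta,F)$ with tagging $t$. We assume no relation between $s$ and $t$. Let $c_0=(q_0,\epsilon)$. A *counterexample* is a string accepted by exactly one of the automata.

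**Theorem 4.1.** *Whether $L(A)=L(B)$ is decidable in polynomial time. If the languages differ, one can compute in polynomial time SLPs for at most four strings, at least one of which is a counterexample.*

In particular, a shortest counterexample has at most exponential length. A teacher selects a counterexample by running both automata on the candidates, in time linear in their uncompressed length.

The procedure is outlined below, and its terms are defined in the following subsections.

> **Algorithm 1:** $\mathbf{equivalent}(A,B)$.
> 1. If $s$ does not fit $B$, return False.
> 2. Compute the segments and extensions of $A$.
> 3. For each of these strings, compute a macro that simulates it in $B$.
> 4. Compute the configurations that these macros produce along the access graph.
> 5. Return True if conditions (C1) and (C2) hold on these configurations, and False otherwise.

### 4.2 Reduction to Access Words

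We assign strings $\mathrm{seg}(q,\gamma)$, called *segments*, to heads of $A$. Initially,
$$\mathrm{seg}(p_0,\bot)=\epsilon,\qquad \mathrm{seg}(\delta_A(p,a),(p,a))=a$$
for all states $p$ and calls $a$. Segments already defined give rise to *extensions*:

- **(E1)** Let $\kappa$ be plain, or let $\kappa$ be a return and $\gamma=\bot$. If $\kappa$ leads from head $(q,\gamma)$ to state $q'$, then $\mathrm{seg}(q,\gamma)\,\kappa$ is an extension for $(q',\gamma)$.
- **(E2)** For a return $b$, the string $\mathrm{seg}(p,\gamma)\,\mathrm{seg}(q,(p,a))\,b$ is an extension for $(\delta_A(q,b,(p,a)),\gamma)$.

While some head without a segment has an extension, we make that extension its segment. If $A$ has $n$ heads, this takes at most $n$ steps. All resulting segments and extensions have SLPs of polynomial size.

The following invariants hold by induction.

- A segment or extension for $(q,\bot)$ leads $A$ from $(p_0,\epsilon)$ to $(q,\epsilon)$, and has $s$-value at most $0$.
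- A segment or extension for $(q,(p,a))$ leads from every $(p,\sigma)$ to $(q,(p,a)\sigma)$, and is $s$-rising with $s$-value $1$.

Consequently, after $i$ steps all prefixes of segments have $s$-values in $[-i,i+1]$. Every segment and every extension therefore has $s$-span at most $2n+3$.

The *access graph* has nodes $P\cup\{*\}$. Put $o(\bot)=*$ and $o((p,a))=p$. Each segment $\mathrm{seg}(q,\gamma)$ labels an edge from $o(\gamma)$ to $q$. Let $X_\nu$ be the set of labels of paths from $*$ to $\nu$, which we call *access words*. In particular, $X_*=\{\epsilon\}$.

**Proposition 4.1.** *$L(A)=L(B)$ if and only if the following conditions hold.*

- **(C1)** *For each extension $w$ for a head $(q,\gamma)$ and each $x\in X_{o(\gamma)}$, we have $c_0\cdot xw\sim c_0\cdot x\,\mathrm{seg}(q,\gamma)$.*
- **(C2)** *For each $q\in P$ and $x\in X_q$, we have $x\in L(B)$ if and only if $q\in F_A$.*

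*Proof.* By the invariants, every $x\in X_q$ leads $A$ to state $q$, and the two strings in (C1) lead $A$ to the same configuration. Both conditions are therefore necessary.

Conversely, assume both conditions. Define
$$\mathrm{acc}(q,\epsilon)=\mathrm{seg}(q,\bot),\qquad \mathrm{acc}(q,(p,a)\sigma)=\mathrm{acc}(p,\sigma)\,\mathrm{seg}(q,(p,a))$$
whenever the segments involved exist. We show by induction on $u$ that, if $u$ leads $A$ to $d$, then $\mathrm{acc}(d)$ is defined and $c_0\cdot u\sim c_0\cdot\mathrm{acc}(d)$.

This is clear for $u=\epsilon$. For a call $a$, we have $\mathrm{acc}(d\cdot a)=\mathrm{acc}(d)\,a$. For a plain symbol, or a return on the empty stack, apply (C1) to (E1). For a return $b$ from $d=(q,(p,a)\sigma)$ to $(q',\sigma)$, let $\gamma$ be the top of $\sigma$. There is an $x\in X_{o(\gamma)}$ with
$$\mathrm{acc}(d)\,b=x\,\mathrm{seg}(p,\gamma)\,\mathrm{seg}(q,(p,a))\,b,\qquad \mathrm{acc}(d\cdot b)=x\,\mathrm{seg}(q',\gamma),$$
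so we apply (C1) to (E2).

Finally, $\mathrm{acc}(q,\sigma)\in X_q$, so (C2) shows that $A$ and $B$ agree on $u$. ∎

### 4.3 Comparing Macros

From here on, configurations, calls, and returns refer to $B$ unless we name $A$. We let a function $f:Q\to Q$ act like a plain symbol, taking $(q,\sigma)$ to $(f(q),\sigma)$.

**Definition 4.1 (Macros).** A *reduced word* is a sequence
$$m=f_0\,b_1f_1\cdots b_kf_k\;a_1f_{k+1}\cdots a_lf_{k+l}$$
of functions $f_i$, returns $b_i$, and calls $a_i$. A *macro* $M$ is one of the following:

1. a reduced word $m$, with $M(c)=c\cdot m$;
2. a pair $(m,T)$, where the table $T$ maps heads to explicitly written configurations, with $M(c)=T(\mathrm{head}(c\cdot m))$.

The macro *simulates* a string $w$ if, for every reachable $c$, the configuration $M(c)$ is reachable and $M(c)\sim c\cdot w$.

**Lemma 4.1 (Comparison).** *Given macros $M,M'$ and an NFA for a set $C$ of configurations, one can decide in polynomial time whether $M(c)\sim M'(c)$ for all $c\in C$. If not, one can compute in polynomial time such a failing $c$ and an SLP for a string that distinguishes $M(c)$ from $M'(c)$.*

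The proof, given in Appendix A, places the stack on one tape and the remaining input on another, and applies Fact 2.

### 4.4 Fitting Taggings

Let $\mathrm{St}(p)$ be the set of stacks $\sigma$ for which $(p,\sigma)$ is reachable. Using Fact 1, fix a shortest $\sigma_p\in\mathrm{St}(p)$, or $\sigma_p=\epsilon$ if there is none. Its length is polynomial. For a head $\eta$, define
$$c_\eta=(q,\epsilon)\ \text{ if }\eta=(q,\bot),\qquad c_\eta=(q,(p,a)\sigma_p)\ \text{ if }\eta=(q,(p,a)).$$
A run that reaches $(q,(p,a)\sigma)$ visits $(p,\sigma)$ and then reads $a$ followed by a well-matched string. Hence $\sigma\in\mathrm{St}(p)$, and $c_\eta$ is reachable whenever $\eta$ is the head of a reachable configuration.

The well-matched strings $v$ with $p\cdot v=r$ are generated by the nonterminal $[p,r]$ of the standard grammar $G_B$:
$$[p,p]\to\epsilon,\qquad [p,\delta(p,\kappa)]\to\kappa,\qquad [p,r]\to[p,q]\,[q,r],$$
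$$[p,\delta(q,b,(p,a))]\to a\,[\delta(p,a),q]\,b.$$
Here $\kappa$ is plain, $a$ is a call, and $b$ is a return. We call the last kind of rule a *matching rule*, and we delete nonterminals that generate nothing.

**Definition 4.2 (Live Pairs and Fitting Taggings).** A pair of states $(p,r)$ is *live* if $(r,\sigma)\not\sim(r,\sigma')$ for some $\sigma,\sigma'\in\mathrm{St}(p)$. A *loop at $(p,r)$* is a pair of strings $(x,y)$ with $[p,r]\Rightarrow^* x\,[p,r]\,y$ and $t(x)\ge1$. The tagging $s$ *fits* $B$ if every loop $(x,y)$ at a live pair satisfies $s(x)\ge1$ and $s(y)\le-1$.

Intuitively, $(p,r)$ is live when the stack below a passage from $p$ to $r$ still matters afterwards. A loop at such a pair forces counting, so any equivalent automaton must also use its stack for it. In the language $(ag)^k(hb)^k$, the pair $(ag,hb)$ plays this role, and both taggings from the introduction give it the values $(1,-1)$.

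**Lemma 4.2 (Testing Fit).** *Whether $s$ fits $B$ is decidable in polynomial time. If it does not, one can compute in polynomial time SLPs for four strings, at least one of which is a counterexample.*

The proof is given in Appendix B. For the rest of this subsection, assume that $s$ fits $B$, fix $h\ge1$, and put
$$D=|Q|^2(h+1).$$

**Lemma 4.3 (Bounded Live Depth).** *Let $v=v_1v_2$ be $t$-well-matched, and let $(p,p\cdot v)$ be live. If $\mathrm{span}_s(v_1)\le h$ or $\mathrm{span}_s(v_2)\le h$, then $t(v_1)<D$.*

*Proof.* Put $r=p\cdot v$, and let $\sigma,\sigma'$ witness that $(p,r)$ is live. Identify positions in $v$ with its prefixes. For $0\le i\le t(v_1)$, let $\lambda_i$ be the last position at or before the end of $v_1$ with $t$-value $i$. Let $\rho_i$ be the first such position at or after the end of $v_1$. The substrings between $\lambda_i$ and $\rho_i$ are well-matched and nested. Let $p_i$ and $r_i$ be the states at $\lambda_i$ and $\rho_i$ in the run from $p$.

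Each $(p_i,r_i)$ is live. Indeed, if the prefix up to $\lambda_i$ pushes $\beta$, then $\beta\sigma,\beta\sigma'\in\mathrm{St}(p_i)$. The suffix after $\rho_i$ leads from $(r_i,\beta\sigma)$ and $(r_i,\beta\sigma')$ to the inequivalent configurations $(r,\sigma)$ and $(r,\sigma')$.

Suppose $t(v_1)\ge D$ and $\mathrm{span}_s(v_1)\le h$. The positions $\lambda_i$ have at most $h+1$ different $s$-values. Hence there are $i<j$ with $(p_i,r_i)=(p_j,r_j)$ and with equal $s$-values at $\lambda_i$ and $\lambda_j$. Let $x$ run from $\lambda_i$ to $\lambda_j$, and $y$ from $\rho_j$ to $\rho_i$. Then $(x,y)$ is a loop at a live pair with $s(x)=0$, contradicting fit.

If instead $\mathrm{span}_s(v_2)\le h$, the same argument with the positions $\rho_i$ gives a loop with $s(y)=0$. ∎

A string of small $s$-span may still move the stack of $B$ by an exponential amount. The next proof shows that, once the stack has moved by $D$, only one head matters for the future.

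**Lemma 4.4 (Simulation).** *Given an SLP for a string $w$ with $\mathrm{span}_s(w)\le h$, one can compute a macro that simulates $w$, in time polynomial in $h$ and the sizes of $B$ and the SLP.*

*Proof.* Delete unused variables, so that all $g$ remaining variables have $s$-span at most $h$. For each, compute its length, its $t$-value, and the extreme $t$-values of its prefixes. We construct macros for the variables in order, writing $w$ for the string of the current one.

*Shallow strings.* Suppose $\mathrm{span}_t(w)<D$. We compute a reduced word that acts exactly as $w$ does. This is immediate for $\epsilon$ and for a single symbol. For a concatenation, join the reduced words of the parts. Then repeatedly compose adjacent functions, and replace any factor $a\,f\,b$, with $a$ a call and $b$ a return, by the function
$$p\mapsto\delta\big(f(\delta(p,a)),\,b,\,(p,a)\big).$$
The symbols that remain are the unmatched returns and unmatched calls of $w$. There are fewer than $D$ of each.

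*Deep strings.* Suppose $\mathrm{span}_t(w)\ge D$. Let $w'$ be the shortest prefix of $t$-span $D$. We split $w=w_1w_2$, with $w_1$ a proper prefix of $w'$, so that for every reachable $c$,
$$c\cdot w\ \sim\ c_\eta\cdot w_2,\qquad\text{where }\eta=\mathrm{head}(c\cdot w_1).\tag{1}$$
The last symbol of $w'$ attains either a new maximum or a new minimum of $t$.

*Case 1: a new maximum.* Write $w'=w_1v_1$, where $w_1$ is a prefix of $w'$ of least $t$-value. Then $v_1$ is rising, $t(v_1)=D$, and $w_2$ begins with $v_1$. Write $c\cdot w_1=(q,\sigma)$ and $c_\eta=(q,\sigma')$, so that $\sigma,\sigma'\in\mathrm{St}(q)$.

Suppose some string distinguishes $(q,\sigma)\cdot v_1$ from $(q,\sigma')\cdot v_1$. It must pop all $D$ symbols pushed by $v_1$, since until then the two runs have the same states. It therefore has a prefix $v_2$ such that $v_1v_2$ is well-matched. Its remainder distinguishes $(r,\sigma)$ from $(r,\sigma')$, where $r=q\cdot v_1v_2$. Thus $(q,r)$ is live. This contradicts Lemma 4.3, because $\mathrm{span}_s(v_1)\le h$. Hence (1) holds.

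*Case 2: a new minimum.* Write $w'=w_1b$. If $c\cdot w_1$ has an empty stack, then it equals $c_\eta$ and (1) holds.

Otherwise, write $c\cdot w_1=(q,(p,a)\sigma)$, and let $u$ lead from $c_0$ to $c$. Let $v$ be the well-matched suffix of $uw'$ that starts at the call matching this $b$, and put $r=p\cdot v$. Let $v_2$ be the suffix of $w'$ that follows a prefix of greatest $t$-value. Then $t(v_2)=-D$, and every nonempty suffix of $v_2$ has negative $t$-value. Since $t(v)=0$, it follows that $v=v_1v_2$ with $t(v_1)=D$.

As $\mathrm{span}_s(v_2)\le h$, Lemma 4.3 shows that $(p,r)$ is not live. Hence
$$c\cdot w_1b=(r,\sigma)\sim(r,\sigma_p)=c_\eta\cdot b,$$
which gives (1).

*Construction.* We locate $w'$ by binary search and $w_1$ by descent in the SLP. Both $w_1$ and $w_2$ are concatenations of at most $g$ earlier variables. Since $\mathrm{span}_t(w_1)<D$, the shallow case gives an exact reduced word $m$ for $w_1$. For each head $\eta$, obtain $T(\eta)$ by applying the macros of the pieces of $w_2$ to $c_\eta$, one after another. If $c_\eta$ is reachable, then $T(\eta)$ is reachable and equivalent to $c_\eta\cdot w_2$. By (1), the macro $(m,T)$ simulates $w$.

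*Size.* Each macro application either adds fewer than $D$ stack symbols or returns an entry of an earlier table. By induction, the stacks in the table of the $i$-th variable have height at most $1+\max_p|\sigma_p|+igD$. All sizes and running times are therefore polynomial. ∎

### 4.5 Correctness of Algorithm 1

*Proof of Theorem 4.1.* Lemma 4.2 handles the case in which $s$ does not fit $B$. Otherwise, apply Lemma 4.4 with $h=2n+3$ to obtain a macro $M_w$ for every segment and extension $w$.

For a node $\nu$ of the access graph, let $C_\nu$ consist of the configurations obtained from $c_0$ by applying the macros along a path from $*$ to $\nu$. By induction on the path, a path labelled $x$ produces a reachable configuration equivalent to $c_0\cdot x$.

A pushdown system of polynomial size can choose a path and execute its macros. Its control holds a state of $B$, together with either a node or a position in the macro of an edge. It executes a table by reading the head, emptying the stack, and installing the entry. Fact 1 therefore gives an NFA for each $C_\nu$ in polynomial time.

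For an extension $w$ for $(q,\gamma)$, condition (C1) now says
$$M_w(c)\sim M_{\mathrm{seg}(q,\gamma)}(c)\quad\text{for all }c\in C_{o(\gamma)},$$
which Lemma 4.1 decides. Condition (C2) says that the state of each configuration in $C_q$ belongs to $F$ exactly when $q\in F_A$. This is an NFA emptiness test. By Proposition 4.1, the algorithm is correct.

If a test fails, we obtain a failing configuration. We then compute an SLP for a path that produces it, and hence an SLP for the path's label $x$. If (C2) fails, $x$ is a counterexample. If (C1) fails, Lemma 4.1 gives $y$ such that $B$ accepts exactly one of $xwy$ and $x\,\mathrm{seg}(q,\gamma)\,y$. The automaton $A$ treats these two strings alike, so one of them is a counterexample. ∎

**Corollary 4.1.** *Equivalence of nondeterministic VPAs with arbitrary taggings is EXPTIME-complete.*

*Proof.* Determinize each automaton under its own tagging in exponential time [1], and apply Theorem 4.1. Hardness already holds for a shared tagging [1]. ∎

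## 5 Equivalence for Token-Based VPLs

### 5.1 Problem Statement

In the token-based setting of [11], a *converter* inserts artificial call and return symbols at token boundaries, and a VPA reads the converted string. The oracle and the hypothesis may now disagree about token boundaries as well as tags.

We allow each converter to be any total function given by a finite transducer. The transducer may be nondeterministic, so it can use regular lookahead. This does not cover a tokenizer that asks membership queries while scanning, as Algorithm 5 of [11] does in its repetition test.

### 5.2 Reduction to Characters

**Theorem 5.1.** *Given VPAs $A,B$ and a nondeterministic finite transducer defining a relation $R$, one can decide in polynomial time whether*
$$u\in L(A)\iff v\in L(B)\qquad\text{for all }(u,v)\in R.$$

*Proof.* Make the alphabets of $A$ and $B$ disjoint, and add a symbol for each transition of the transducer. Encode an accepting path $e_1\cdots e_k$, where $e_i$ has label $(u_i,v_i)$, as $e_1u_1v_1\cdots e_ku_kv_k$. A DFA of polynomial size recognizes these encodings.

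Let $A'$ run this DFA together with $A$, passing to $A$ only its own symbols and treating all others as plain. It accepts if both components accept. Define $B'$ likewise. The stated property holds exactly when $L(A')=L(B')$, which Theorem 4.1 decides. ∎

**Corollary 5.1.** *Given VPAs $A,B$ and finite-state converters $\varphi,\psi$ on $\Sigma^*$, both conclusions of Theorem 4.1 hold for the languages $\varphi^{-1}(L(A))$ and $\psi^{-1}(L(B))$.*

*Proof.* Synchronizing the converters on their input gives a transducer of polynomial size for $\{(\varphi(w),\psi(w))\mid w\in\Sigma^*\}$. Apply the construction above. A counterexample for $A'$ and $B'$ encodes an accepting path, and a homomorphism recovers $w$ from it. This homomorphism can be applied directly to the candidate SLPs. ∎

## 6 Evaluation

Our evaluation is analytical; we have not implemented the algorithm. We examine the two direct alternatives to it.

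**Retagging.** One could translate $A$ to the tagging of $B$ and then form a product. Even when this translation exists, it can be doubly exponentially large.

**Theorem 6.1.** *There are languages $K_n$ over a fixed alphabet, and taggings $s,t$ with one call and one return each, such that $K_n$ is a well-matched VPL under both. Under $s$, it has a VPA with $O(n)$ states. Under $t$, every VPA for it has at least $2^{2^n}$ states.*

The proof, in the spirit of the succinctness examples of Meyer and Fischer [15], is given in Appendix C. The theorem also matters to the learner. The query bound of [11, Theorem 4.1] is polynomial in the size of the minimal single-entry automaton [5] *for the supplied tagging*. That size can be doubly exponential in the number of states of the oracle's automaton.

**Two inclusion tests.** One could instead test both inclusions. This is impossible, by a folklore reduction from Post's correspondence problem. Given pairs $(g_i,h_i)$ of binary strings, consider the strings
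$$i_1\,g_{i_1}h'_{i_1}\cdots i_k\,g_{i_k}h'_{i_k}\;\bar z\qquad(k\ge1),$$
where the indices are fresh symbols, and primes and bars denote two copies of the binary alphabet. Let $A$ push unmarked bits, let $B$ push primed bits, and let both pop on barred bits. Each checks the format and checks that $z$ is the reverse of what it pushed. Then $L(A)$ is contained in the complement of $L(B)$ exactly when the instance has no solution.

## 7 Future Work

Our algorithm composes several polynomial constructions, and we have not optimized its exponent. A practical version would allow exact evaluation of inferred automata on benchmarks whose oracle automata are known.

It would also be useful to let the oracle be an arbitrary DPDA. Lemma 4.2 relies on the input determining the stack height of $A$, so our proof does not cover that case.

## 8 Conclusions

A learner that chooses its own tagging poses equivalence queries between unsynchronized stacks. We have shown that these queries are decidable in polynomial time, for characters and for finite-state tokens. For deterministic VPAs, a shared tagging is needed to decide inclusion, but equivalence remains tractable without it.

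## A Proofs for Section 4.3

*Proof of Lemma 4.1.* We first compute a small set $G$ of functions $Q\to Q$, each induced by a well-matched string for which we store an SLP. Say that $f$ *covers* the quadruples $(p,p',f(p),f(p'))$.

Start with the identity. Repeatedly consider the functions induced by $f\kappa$ and by $f\,a\,f'\,b$, where $f,f'\in G$, $\kappa$ is plain, $a$ is a call, and $b$ is a return. Add such a function whenever it covers a quadruple not yet covered. The process stops after at most $|Q|^4$ additions.

We claim that, for every well-matched $v$ and all states $p,p'$, some member of $G$ agrees with $v$ on both $p$ and $p'$. We use induction on $v$, the case $v=\epsilon$ being clear. For $v=v_1av_2b$ with $v_1,v_2$ well-matched, choose $f$ that agrees with $v_1$ on $p,p'$. Choose $f'$ that agrees with $v_2$ on the two states reached after $v_1a$. Then $f\,a\,f'\,b$ covers $(p,p',p\cdot v,p'\cdot v)$. Since the process has stopped, a member of $G$ covers it too. The case $v=v_1\kappa$ is the same, using $f\kappa$.

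A *test* is a word in $(G\cup\Sigma_{\mathrm{ret}})^*(G\cup\Sigma_{\mathrm{call}})^*$. Each test acts like the string obtained by substituting the stored strings. Conversely, every string consists of well-matched pieces separated first by its unmatched returns and then by its unmatched calls. Given two configurations, replace each piece by a member of $G$ that agrees with it on the two current states. This shows that two configurations are equivalent exactly when they accept the same tests.

We now build a deterministic two-tape automaton $N_M$. Its first tape holds an accepting run of the NFA, written as a sequence of transitions. This run spells a configuration $c=(q,\sigma)$, state first and then the stack from the top. The second tape holds a test. The automaton accepts if both tapes are well formed and $M(c)$ accepts the test. It checks the formats while reading, and works as follows.

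1. It reads $q$ and executes $f_0b_1\cdots b_kf_k$. Popped symbols come from the first tape, and are $\bot$ once that tape is exhausted.
2. The rest of the reduced word yields a state and a pushed string $\alpha$. Both depend only on the current state, and the automaton stores them in its control.
3. If $M$ has a table, the automaton determines the head, reading one more stack symbol if $\alpha=\epsilon$. It replaces the state and $\alpha$ by the table entry. From then on, it treats the stack below $\alpha$ as empty.
4. It executes the test. Returns consume $\alpha$ and then the stack below it. Calls only update the state, since no return follows them.
5. It reads and checks the rest of the first tape.

The stored string is always a suffix of one of $|Q|$ pushed strings or of a table entry. Hence $N_M$ has polynomial size. The automata $N_M$ and $N_{M'}$ are equivalent exactly when $M(c)\sim M'(c)$ for all $c\in C$. Fact 2 decides this, and a distinguishing input supplies $c$ and a test. Substituting the stored SLPs into the test gives the required string. ∎

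## B Proofs for Section 4.4

We first record a standard variant of the Bellman–Ford algorithm.

**Lemma B.1.** *Consider a context-free grammar with right-hand sides of length at most three and terminal weights in $\{-1,0,1\}$. In polynomial time, one can decide whether it generates a string of weight at most $0$, and compute an SLP for such a string if one exists.*

*Proof.* Remove useless nonterminals, and suppose $N$ remain. In rounds $i=1,\dots,N+1$, compute for each nonterminal a lightest derivation tree of height at most $i$. Share subtrees, and keep the old tree in case of a tie. All weights have $O(N)$ bits. If the last round improves nothing, the weights have reached a fixed point and are the true minima.

Otherwise, observe that a tree improved in round $i>1$ has a child improved in round $i-1$. Following these children gives a branch with $N+1$ nonterminals, two of which coincide. The upper occurrence has strictly smaller weight, so the context between them has negative weight.

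Take a complete derivation of height $O(N)$ that uses this nonterminal. Inserting at most exponentially many copies of the context makes its weight nonpositive. Repeated squaring gives the SLP. ∎

*Proof of Lemma 4.2.*

*Deciding fit.* The pair $(p,r)$ is live exactly when $(r,\sigma)\not\sim(r,\sigma_p)$ for some $\sigma\in\mathrm{St}(p)$. Apply Lemma 4.1 to $C=\{p\}\times\mathrm{St}(p)$. The first macro is the constant function with value $r$, and the second has the constant table $(r,\sigma_p)$.

For each live pair, the strings $x\#y$ with $(x,y)$ a loop at $(p,r)$ have a grammar of polynomial size. It uses three copies of $G_B$: one for the branch leading to the inner $[p,r]$, and one for each side of that branch. A bit records whether a matching rule has been used on the branch, which is the condition $t(x)\ge1$. Once the bit is set, $[p,r]$ may be rewritten to $\#$.

Apply Lemma B.1 twice. First give the left symbols weight $s$, then give the right symbols weight $-s$, with all other weights $0$ each time. This decides fit.

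*Producing candidates.* Suppose $s$ does not fit. By the above and Section 3.3, we have SLPs for the following strings:

- a loop $(x,y)$ at a live pair $(p,r)$, with $s(x)\le0$ or $s(y)\ge0$;
- a string $z$ generated by $[p,r]$;
- strings $u,u'$ that lead $B$ to $(p,\sigma)$ and $(p,\sigma')$, and a string $e$ that distinguishes $(r,\sigma)$ from $(r,\sigma')$.

Put
$$\ell=|uu'xyze|+|P|+1,\qquad k=3\ell,\qquad j=k+\ell\cdot|P|!\,.$$
The four candidates are
$$\tilde u\,x^i\,z\,y^k\,e\qquad\text{for }\tilde u\in\{u,u'\},\ i\in\{k,j\}.$$
The exponents have polynomially many bits, so the candidates have SLPs of polynomial size.

*Behavior of $B$.* From state $p$, the string $x$ pushes a nonempty string $\beta$ and returns to $p$. From state $r$, the string $y$ pops $\beta$ and returns to $r$. Just before $e$, the configuration is therefore $(r,\beta^{i-k}\sigma)$ or $(r,\beta^{i-k}\sigma')$.

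For $i=k$, the verdicts for $u$ and $u'$ differ. For $i=j$, they agree, because $j-k>|e|$. It remains to show that, for each $\tilde u$, the verdict of $A$ is the same for $i=k$ and $i=j$. Then $A$ cannot agree with $B$ on all four candidates.

*Behavior of $A$.* Write $x=x'x''$, where $x'$ is a prefix of least $s$-value, and put $\hat x=x''x'$. Let $d_i$ be the configuration of $A$ after $\tilde ux'\hat x^i$. We must show that $d_{k-1}$ and $d_{j-1}$ agree on the string $f=x''zy^ke$.

If $s(x)\ge0$, the choice of $x'$ makes $\hat x$ an $s$-rising string. It pushes $s(x)$ symbols without inspecting the earlier stack.

If $s(x)<0$, the same choice makes $s$ nonpositive on every suffix of $\hat x$. The stack height after a string is the largest $s$-value of its suffixes. Hence $d_i$ has an empty stack for all $i\ge\ell$.

In both cases, for $i\ge\ell$, the state of $d_i$ determines the state of $d_{i+1}$ and the block added to the stack. From $i=\ell+|P|$ on, these states and blocks repeat with period $|P|!$.

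If $s(x)\le0$, the blocks are empty, so $d_{k-1}=d_{j-1}$.

If $s(x)>0$, then $d_{k-1}$ and $d_{j-1}$ have the same state and the same top $\ell$ symbols, because $k-1-\ell\ge\ell+|P|$. In this case $s(y)\ge0$, so every prefix of $f$ has $s$-value greater than $-\ell$. Thus $f$ inspects nothing below those symbols, and the verdicts agree. ∎

## C Proofs for Section 6

*Proof of Theorem 6.1.* The alphabet is $\{\langle,\rangle,\mathtt c,\mathtt d,0,1,\#\}$. The tagging $s$ has call $\langle$ and return $\rangle$. The tagging $t$ has call $\mathtt c$ and return $\mathtt d$. Define
$$U_0=\mathtt c,\quad U_{i+1}=\langle U_i\rangle\langle U_i\rangle,\qquad V_0=\mathtt d,\quad V_{i+1}=\langle V_i\rangle\langle V_i\rangle.$$
Put $N=2^n$, so that $t(U_n)=N$ and $t(V_n)=-N$. Let $K_n$ consist of the strings
$$U_n\ \#\ (x_1\langle\,\mathtt c)\cdots(x_m\langle\,\mathtt c)\ \#\ V_n\ \#\ (\mathtt d\,\rangle x_m)\cdots(\mathtt d\,\rangle x_1),$$
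where $m\ge0$ and $x_i\in\{0,1\}$. The round parentheses only delimit blocks. All these strings are well-matched under both taggings.

*Under $s$.* A VPA checks $U_n$ and $V_n$ by following their recursive definitions, with a constant number of states per level. Each opening block pushes its bit, with the first one marked. Each closing block pops a bit and compares it with the input. This takes $O(n)$ states.

*Under $t$, a VPA exists.* It checks the format, including $U_n$ and $V_n$, in its finite control. It pushes $N$ blanks on $U_n$ and pushes $x_i$ in the $i$-th opening block. Meanwhile, it keeps a copy of the top $N$ stack symbols in a buffer in its control. It leaves the buffer unchanged while $V_n$ pops those symbols. The buffer followed by the stack now spells $x_m\cdots x_1$ followed by $N$ blanks.

In each closing block, the automaton appends the popped symbol to the buffer. It then removes the first buffer symbol and compares it with the input bit. It rejects on a mismatch or on popping the empty stack. It accepts at a block boundary of this last phase when the buffer is entirely blank.

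*Under $t$, every VPA is large.* Take $m=N$ and stop after the third $\#$. The string $V_n$ has popped exactly the symbols pushed by the opening blocks. The stack is thus the one left by $U_n$, for all $2^N$ choices of $x_1\cdots x_N$. Different choices have different accepted continuations, so they must lead to different states. ∎
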